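\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf On honest rank-adaptive inference in generalized reduced-rank regression: fractional posteriors and a worst-case leverage threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized reduced-rank regression, we ask when a confidence set can cover coefficient matrices of every rank and still shrink at the rate of the true rank. We assume bounded linear predictors, a bounded variance function, and an inverse link whose slopes vary by a factor of at most $K$. For binary responses, such sets exist whenever all leverages of the design stay below $4K/(1+K)^2$ by a fixed margin. Above this value they fail to exist for some designs and links, whatever the method. The positive result is attained by credible balls of a fractional posterior of any fixed power $\alpha\in(0,1)$, inflated by a constant. Their squared radius is at most of order $r(\operatorname{rank}X+q)$, for rank $r$ and $q$ responses, and no signal strength or self-similarity condition is needed. The prior is an explicit correction of a base prior. For small enough $\alpha$ and under the same leverage condition, a variant tolerates unknown sub-Gaussian noise that is dependent across responses. Some correction is necessary: in linear, logistic and probit regression, a prior mass bound at the origin forces fractional credible balls to be overconfident.
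\end{abstract}

\section{Introduction}

Reduced-rank regression relates $q$ responses to $p$ predictors through a coefficient matrix of small rank \cite{anderson,izenman}. With Gaussian noise and a design of rank $d$, the minimax squared prediction error at rank $r$ is of order $r(d+q)$, and it can be attained without knowing $r$ \cite{bunea,giraud}. Generalized linear versions accommodate discrete outcomes \cite{luo}. Mai \cite{mai} considered fractional posteriors in that setting, with links that need not be canonical. Building on the prior mass theory of \cite{bpy,ar} and the spectral scaled Student prior of \cite{dalalyan}, that paper gives concentration bounds that adapt to the rank, up to a logarithm.

A concentration bound involves the unknown rank, so it does not tell the user how accurate a given fit is. One would like to read the accuracy from the posterior. A random set is \emph{honest} if it covers the truth with high probability uniformly over matrices of all ranks. It is \emph{rank-adaptive} if its squared diameter follows the rate of the true rank. This paper asks when such sets exist, and whether a fractional posterior can supply them.

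In linear models, honest sets are usually built by estimating the risk \cite{li,baraud,robins}. The closest low-rank result is that of Carpentier, Klopp, L\"offler and Nickl \cite{ckln}. In linear matrix completion with unknown noise variance, they show that honest adaptive sets exist if entries can be sampled repeatedly, and do not exist otherwise. On the Bayesian side, the general coverage theorem of \cite{rs} restricts the truth by a polished tail condition. Without such a restriction, standard hierarchical credible balls can fail even where honest adaptive sets exist, and \cite{svv} repairs them by a risk-based empirical Bayes choice of the prior.

We find that in generalized linear models the answer depends on how the link interacts with the design. Assume bounded linear predictors, and let $K$ bound the ratio of the largest to the smallest slope of the inverse link. For binary responses, the critical value of the largest leverage is
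\[
\kappa=\frac{4K}{(1+K)^2}.
\]
A fixed margin below $\kappa$, honest rank-adaptive sets exist for all designs and links (Corollary \ref{cor_net}). Above $\kappa$, there are designs and links for which they do not exist (Theorem \ref{thm_lower}). They also do not exist, for any link, when the design has full row rank. This is the generic situation when $p$ exceeds the sample size.

The sets in the positive result are credible balls of a fractional posterior. For families with a bounded variance function, and under the leverage condition, we turn any base prior into an explicit new prior with two properties. Its fractional posterior keeps the prior mass rate of the base prior, up to an additive term of order $\sqrt{dq}\le d+q$ (Theorem \ref{thm_size}). Its credible balls of level at least $2/3$ and radius at most a small multiple of $\sqrt{dq}$ are honest after inflation by a factor that can be chosen arbitrarily close to one (Theorem \ref{thm_cover}). For a suitable base, a constant inflation removes the restriction on the radius, and the rate has no logarithm. For small enough power, a variant needs only a correct mean and independent sub-Gaussian rows (Theorem \ref{thm_mis}).

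Tempering alone does not give coverage. For regular functionals it makes credible intervals conservative \cite{lhuillier}. In contrast, we show that in linear, logistic and probit regression a prior mass bound at the origin makes fractional credible balls overconfident (Theorem \ref{thm_over}). For the prior of \cite{mai}, they are too small by a polynomial factor.

Several ingredients come from earlier work. The statistic behind our prior is a score statistic for a variance component \cite{lin}. Its robust version is a quadratic form with the diagonal removed, as in \cite{robins,ckln,kss}. Enlarging the posterior spread through a Gaussian perturbation tied to model complexity was proposed for neural networks in \cite{deep}. Priors on nets are classical \cite{glv}, and so are lower bounds by moment matching \cite{lns}. Theorem \ref{thm_over} exploits the tolerance of tempered posteriors to overdispersion \cite{heide}.

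Section \ref{sc_model} sets up the model and the prior. Section \ref{sc_main} states the results, which are proved in Section \ref{sc_proofs}. Section \ref{sc_close} lists what remains open.

\section{Model and method}\label{sc_model}

\subsection{Notations}
For matrices, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and inner product, $\circ$ is the entrywise product, and $s_j(\cdot)$ is the $j$th largest singular value. Scalar functions act entrywise. Balls are closed Frobenius balls. We write $KL$ for the Kullback--Leibler divergence and
$D_\alpha(P,P')=\frac1{\alpha-1}\log\int (dP)^\alpha(dP')^{1-\alpha}$
for the R\'enyi divergence. Neither is divided by the sample size. The letters $c,C$ denote positive constants that may change from line to line and never depend on the dimensions or on the true matrix.

\subsection{Model}
We observe $Y\in\R^{n\times q}$ and a fixed design $X\in\R^{n\times p}$ of rank $d\ge1$. Under $P_\theta$, $\theta\in\R^{n\times q}$, the entries of $Y$ are independent, with likelihood
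\[
L_n(\theta)=\exp\Big\{\ip{Y}{\theta}-\sum_{ij}b(\theta_{ij})\Big\}.
\]
A known dispersion is absorbed into $Y$ and $b$. The variance function $v$ is defined by $v(b'(s))=b''(s)$. Given an increasing inverse link $g$ and a known $C_0>0$, put
\[
\mu(B)=g(XB),\qquad \theta(B)=(b')^{-1}(\mu(B)),\qquad
\B=\{B:\max_{ij}|(XB)_{ij}|\le C_0\}.
\]
The true matrix $B_0\in\B$ may have any rank. We write $\theta_0=\theta(B_0)$ and $r^*=\max(\operatorname{rank}B_0,1)$.

Only $XB$ is identifiable, so we replace $X$ by an orthonormal basis of its column space. This does not increase the rank of the coefficient matrix. From now on $B\in\R^{d\times q}$, and $\|B-B'\|=\|X(B-B')\|$ is the prediction distance. Set
\[
N=dq,\qquad H=XX^\top,\qquad h_{\max}=\max_iH_{ii}.
\]
The $H_{ii}$ are the leverages. We let $h\in\R^{n\times q}$ have entries $h_{ij}=H_{ii}$, so that $\|h\|^2\le N$.

\subsection{Prior distribution and fractional posterior}\label{sc_prior}
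For $\alpha\in(0,1)$ and a prior $\Pi$ on the natural parameter $\vartheta$, the fractional posterior is
\[
\Pi_{n,\alpha}(d\vartheta)\propto L_n(\vartheta)^\alpha\,\Pi(d\vartheta).
\]

Start from a finite nonzero \emph{base measure} $\pi$ on $\B$. Fix $x\ge3$, which will set the confidence level, and put $\eps_0^2=x\sqrt N$. Let $\eps:\B\to[\eps_0,\infty)$ be any $1$-Lipschitz function such that
\begin{equation}\label{eq_mass}
\pi\{B':\|B'-B\|\le\eps(B)\}\ge e^{-\eps(B)^2}\qquad\text{for all }B\in\B .
\end{equation}
Such a function always exists: the smallest solution of \eqref{eq_mass} in $[\eps_0,\infty)$ is $1$-Lipschitz by the triangle inequality. The number $\eps(B)$ is the rate that prior mass theory gives when $B$ is true.

The prior has two constants, a small $\bar t\le1/4$ and a large $A\ge24$. Let $B$ be distributed according to $\pi$. Independently, let $s$ have density proportional to $e^{-Ns^2/(2A)}$ on $[0,\bar t/2]$, and put
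\[
t=\min\{A\eps(B)^2/N,\ \bar t/2\}+s .
\]
Write $\lambda_B$ for the law of $t$ given $B$. Given $(B,t)$, let $W$ have independent $\mathcal N(0,tH)$ columns, and set
\[
\vartheta=\theta(B)+W-\tfrac{\alpha t}{2}\,h\circ v'(\mu(B)).
\]
The prior $\Pi$ is this joint measure, multiplied by
\begin{equation}\label{eq_weight}
\exp\Big\{\alpha\,KL(P_{\theta(B)},P_\vartheta)-\tfrac{\alpha^2t}{2}\ip{h}{v(\mu(B))}\Big\}
\end{equation}
and normalized. It does not involve $Y$. If $b''\le C_U$, the divergence in \eqref{eq_weight} is at most $C_U\|\vartheta-\theta(B)\|^2/2$. Hence $\Pi$ is proper when $C_U\bar t<1$, which we always require.

The posterior is explicit. With the residual $Z_B=Y-\mu(B)$,
\[
\log L_n(\vartheta)-\log L_n(\theta(B))=\ip{Z_B}{\vartheta-\theta(B)}-KL(P_{\theta(B)},P_\vartheta).
\]
The divergence cancels against \eqref{eq_weight}, and the integral over $W$ is Gaussian. Therefore
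\begin{align}
\Pi_{n,\alpha}(dB,dt)&\propto L_n(\theta(B))^\alpha\,e^{\alpha^2tS(B)/2}\,\lambda_B(dt)\,\pi(dB),\label{eq_post}\\
S(B)&=\|HZ_B\|^2-\ip{h}{v(\mu(B))+v'(\mu(B))\circ Z_B}.\label{eq_S}
\end{align}
Given $(Y,B,t)$, the matrix $\vartheta$ is Gaussian, with independent columns of covariance $tH$ and with mean
\begin{equation}\label{eq_mean}
m_{B,t}=\theta(B)+\alpha tHZ_B-\tfrac{\alpha t}{2}\,h\circ v'(\mu(B)).
\end{equation}
The spread $tN$ thus grows both with the complexity $\eps(B)^2$ of a draw and with its lack of fit $S(B)$.

\section{Main results}\label{sc_main}

\subsection{Assumptions}

\begin{assume}\label{a_b}
The function $b$ is four times continuously differentiable on $\R$, and $0<b''\le C_U$.
\end{assume}

\begin{assume}\label{a_g}
The function $g$ maps $I=[-C_0,C_0]$ into $b'(\R)$, and its difference quotients on $I$ lie in $[g_-,g_+]\subset(0,\infty)$.
\end{assume}

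By compactness, $b''\ge C_L>0$ on $(b')^{-1}(g(I))$. The bounds $C_U$ and $C_L$ are those used in \cite{luo,mai}. Define
\[
K=\frac{g_+}{g_-},\qquad \kappa=\frac{4K}{(1+K)^2},\qquad \omega=\tfrac12\max_{g(I)}\,(-v'')_+ .
\]

\begin{assume}\label{a_h}
For some $\beta>0$, we have $\omega\,h_{\max}\le\kappa-\beta$.
\end{assume}

\begin{assume}\label{a_pi}
For all $B'\in\B$, we have $\int e^{-c_0\|B-B'\|^2}\pi(dB)\le1$, where $c_0$ is the constant of Theorem \ref{thm_cover}.
\end{assume}

Every probability measure satisfies Assumption \ref{a_pi}. Allowing heavier measures will remove a logarithm.

\begin{exm}[Gaussian responses]
Here $\omega=0$, so Assumption \ref{a_h} holds for every design.
\end{exm}

\begin{exm}[Binary and binomial responses]
With $k$ trials, $\omega=1/k$. For logistic and probit regression, Assumption \ref{a_h} therefore reads $h_{\max}\le\kappa-\beta$. The logit link has $K=\cosh^2(C_0/2)$. For $C_0=3$ this gives $\kappa>0.51$, so leverages up to $1/2$ are allowed.
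\end{exm}

\subsection{Coverage and concentration results}\label{sc_pos}

In this subsection, constants depend only on $\alpha,\eta,b,g,C_0$ and $\beta$. In particular, they do not depend on the base measure or on $x$.

\begin{theorem}\label{thm_cover}
Let $\alpha\in(0,1)$ and $\eta>0$, and let Assumptions \ref{a_b}--\ref{a_h} hold. There are positive constants $c_0,\bar t,A,c,C$ with the following property. For every base measure satisfying Assumption \ref{a_pi} and every $B_0\in\B$, with probability at least $1-Ce^{-cx}$, all $z\in\R^{n\times q}$ and $\rho\le c\sqrt N$ satisfy
\[
\Pi_{n,\alpha}(\|\vartheta-z\|\le\rho)\ge\tfrac23
\quad\Longrightarrow\quad
\|\theta_0-z\|\le(1+\eta)\rho .
\]
\end{theorem}

The statement is simultaneous over balls, so the centre may depend on the data in any way. The bound on $\rho$ excludes only radii of the order of the full-rank rate or larger.

\begin{theorem}\label{thm_size}
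In the setting of Theorem \ref{thm_cover} and with the same prior, for every $B_0\in\B$, with probability at least $1-Ce^{-cx}$,
\[
\Pi_{n,\alpha}\big(\|\vartheta-\theta_0\|\le C\eps(B_0)\big)\ge1-3e^{-x}.
\]
\end{theorem}

We give two choices of base. The first is the prior used in \cite{dalalyan,mai}, mapped into $\B$.

\begin{corollary}\label{cor_student}
Let Assumptions \ref{a_b}--\ref{a_h} hold and $nq\ge2$. Let $\pi$ be the law of the projection onto $\B$ of a matrix $\Gamma$ with density proportional to $\det(\tau^2\mathbf I_d+\Gamma\Gamma^\top)^{-(d+q+2)/2}$, where $\tau^2=1/(2N)$. For a large constant $C_1$, one can take $x=C_1^2\log(nq)$ and
\[
\eps(B)=\min_{r\ge1}\Big\{\Big(\sum_{j>r}s_j(B)^2\Big)^{1/2}+C_1\sqrt{r(d+q)\log(nq)}\Big\}.
\]
The conclusions of Theorems \ref{thm_cover} and \ref{thm_size} then hold with probability at least $1-1/(nq)$, and $\eps(B_0)^2\le C_1^2\,r^*(d+q)\log(nq)$.
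\end{corollary}

\begin{corollary}\label{cor_net}
Let Assumptions \ref{a_b}--\ref{a_h} hold and $3\le x\le\sqrt N$. There are a finitely supported base measure and a function $\eps$ such that, for every $B_0\in\B$, with probability at least $1-Ce^{-cx}$:
\begin{itemize}
\item[(i)] every ball with centre $z$, any radius $\rho$ and fractional posterior mass at least $2/3$ satisfies $\|\theta_0-z\|\le C\rho$;
\item[(ii)] for every level up to $1-3e^{-x}$, the smallest credible ball has
\[
\rho^2\le C\{r^*(d+q)+x\sqrt{dq}\}.
\]
\end{itemize}
\end{corollary}

For a fixed confidence level, $x$ is a constant and the bound in (ii) is of order $r^*(d+q)$. This is the minimax estimation rate of the Gaussian model. The map $B\mapsto\theta(B)$ is bi-Lipschitz, so the inflated balls give confidence sets for $B_0$ whose diameter obeys the same bound.

\subsection{Result in the misspecified case}\label{sc_mis}

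We now treat $L_n$ as a working likelihood only.

\begin{assume}\label{a_mis}
We have $\E Y=\mu(B_0)$ with $B_0\in\B$. The rows $\xi_i$ of $Y-\E Y$ are independent, and $\E e^{\ip{\xi_i}{u}}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\R^q$.
\end{assume}

The variances, and the dependence between responses, are unknown and may change from row to row. We modify the prior as follows. Keep $(B,t,W)$ and put $\vartheta=\theta(B)+W$. Add a nuisance matrix $W'$ with independent $\mathcal N(0,(\bar t-t)H_{ii})$ entries. Evaluate the likelihood at $\vartheta+W'$, and replace \eqref{eq_weight} by $\exp\{\alpha KL(P_{\theta(B)},P_{\vartheta+W'})\}$.

\begin{theorem}\label{thm_mis}
Let Assumptions \ref{a_b}, \ref{a_g} and \ref{a_mis} hold, with $h_{\max}\le\kappa-\beta$ and $0<\alpha<\min(1,C_L/\sigma^2)$. Then Theorems \ref{thm_cover} and \ref{thm_size} and their corollaries hold for the marginal fractional posterior of $\vartheta$ under the modified prior. The constants may also depend on $\sigma$.
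\end{theorem}

\subsection{Lower bounds}\label{sc_neg}

The next result concerns all procedures. A random set $\mathcal C\subset\B$ is called honest over a class if $\PP_B(B\in\mathcal C)\ge0.9$ for all $B$ in the class. We say that it has \emph{size at least $u$ at $B$} if $\PP_B(\operatorname{diam}(\mathcal C)^2\ge u)\ge1/2$.

\begin{theorem}\label{thm_lower}
Let the responses be Bernoulli.
\begin{itemize}
\item[(a)] Let $K>1$ and $\bar h>4K/(1+K)^2$. There are $C_0$, a link satisfying Assumption \ref{a_g} with $g_+/g_-=K$, an integer $m$ and $c>0$ such that the following holds. For every multiple $n$ of $m$ and every $q$, there is a design with $h_{\max}\le\bar h$ for which every set honest over $\B$ has size at least $c(nq)^{3/4}$ at a matrix of rank one.
\item[(b)] If moreover $\bar h=1-\ell^{-2}$ for an integer $\ell\ge2$, the link can be taken infinitely differentiable, with size at least $c\,nq$ at $B=0$ as the conclusion.
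\item[(c)] If $d=n$, then for every link satisfying Assumption \ref{a_g} and every $1\le k\le\min(n,q)$, every set honest over the matrices of rank at most $k$ in $\B$ has size at least $c\,k(n+q)$ at $B=0$.
\end{itemize}
\end{theorem}

\begin{remark}
Take $q=n$. Below $\kappa$, Corollary \ref{cor_net} gives squared diameter $O(n)$ at rank one. Above $\kappa$, part (a) forces order $n^{3/2}$. So for every $K>1$, the value $\kappa$ is the exact threshold in the worst case over designs and links. Bernoulli noise satisfies Assumption \ref{a_mis}, so the same is true in Theorem \ref{thm_mis}. Part (b) shows that the transition can be total. At leverage $3/4$, every link with $K<3$ permits adaptation, while for each $K>3$ some smooth link and design permit none.
\end{remark}

We finally explain why the prior has to be corrected. The prior mass exponent of a prior $\Pi$ at $\vartheta=0$ is
\[
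\mathcal K(\Pi)=\inf_\nu\Big\{\alpha\int KL(P_0,P_\vartheta)\,\nu(d\vartheta)+KL(\nu,\Pi)\Big\},
\]
where $\nu$ ranges over probability measures. It is the quantity that the method of \cite{ar,mai} bounds when the truth is zero.

\begin{theorem}\label{thm_over}
Let the responses be Gaussian with unit variance or Bernoulli. Let Assumption \ref{a_g} hold, with $g(0)=b'(0)$ and $g-g(0)$ odd. Let $\Pi$ be any prior, $\alpha\in(0,1)$ and $1\le k\le\min(d,q)$. There is $B_0\in\B$ of rank at most $k$ such that
\[
\|B_0\|^2\ge c(1-\alpha)k(d+q)
\quad\text{and}\quad
\E_{B_0}\log\int e^{\frac{1-\alpha}2D_\alpha(P_\vartheta,P_0)}\,\Pi_{n,\alpha}(d\vartheta)\le2\mathcal K(\Pi),
\]
where $c$ depends only on $g_+$ and $C_0$.
\end{theorem}

\begin{remark}
The fractional posterior thus concentrates at zero although the truth is far from zero. In both families, $D_\alpha(P_\vartheta,P_0)\ge\frac\alpha2\|b'(\vartheta)-b'(0)\|^2$; see \cite{veh}. By Markov's inequality, with probability at least $1-\delta$, the ball for the mean matrix with centre $b'(0)$ and squared radius
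\[
\frac{4\{2\mathcal K(\Pi)/\delta+\log(1/\gamma)\}}{\alpha(1-\alpha)}
\]
has mass at least $1-\gamma$. For $\gamma<1/2$, the smallest ball of that level is no larger and meets this one. Fix $\alpha,\gamma,\delta$. To cover the true mean with probability above $\delta$, the smallest ball must be inflated by a factor of order at least $\{k(d+q)/(\mathcal K(\Pi)+1)\}^{1/2}$.

The prior of \cite[Theorem 1]{mai} has $\E\|XB\|^2\le2$. The choice $\nu=\Pi$ then gives $\mathcal K(\Pi)\le1$ in linear, logistic and probit regression. For Gaussian responses, the case $k=\min(d,q)$ shows more. Any prior for which the conclusion of Theorem \ref{thm_cover} holds with probability above $1/2$ must have $\mathcal K(\Pi)\ge cN-C$.
\end{remark}

\section{Proofs}\label{sc_proofs}

\subsection{Proofs for Sections \ref{sc_pos} and \ref{sc_mis}}\label{sc_pf1}

We treat both settings together. Put
\[
\xi=Y-\mu(B_0),\quad R_B=\|B-B_0\|,\quad
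\Lambda_B=\frac{L_n(\theta(B))}{L_n(\theta_0)},\quad
V_B=\eps(B)^2+S(B)_+ .
\]
The maps $B\mapsto\mu(B)$ and $B\mapsto\theta(B)$ are bi-Lipschitz on $\B$. In both settings,
\begin{equation}\label{eq_sg}
\E e^{\ip{\xi}{U}}\le e^{\sigma^2\|U\|^2/2}\qquad\text{for all }U\in\R^{n\times q},
\end{equation}
where $\sigma^2=C_U$ in the well-specified one. Also,
\begin{equation}\label{eq_lr}
\log\Lambda_B=\ip{\xi}{\theta(B)-\theta_0}-KL(P_{\theta_0},P_{\theta(B)}),
\end{equation}
and the divergence lies between $C_L/2$ and $C_U/2$ times $\|\theta(B)-\theta_0\|^2$.

For the modified prior, integrating out $W$ and $W'$ produces the factor
$\exp\{\frac{\alpha^2}2[t\|HZ_B\|^2+(\bar t-t)\ip{h}{Z_B\circ Z_B}]\}$.
In that setting we define
\[
S(B)=\|HZ_B\|^2-\ip{h}{Z_B\circ Z_B},\qquad T(B)=\ip{h}{Z_B\circ Z_B-\xi\circ\xi},
\]
and the last term of \eqref{eq_mean} is absent. In the well-specified setting, $S$ is given by \eqref{eq_S} and $T=0$. In both, the posterior of $B$ is $w(B)\pi(dB)/\mathcal Z$, where
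\[
w(B)=\Lambda_B^\alpha\int e^{\alpha^2\{tS(B)+\bar tT(B)\}/2}\lambda_B(dt),\qquad \mathcal Z=\int w\,d\pi .
\]
The event $\G$ and the variables $\Xi_B$ are defined in Lemma \ref{lm_event}. The constants in Lemmas \ref{lm_S}--\ref{lm_fit} do not depend on $\bar t$ or $A$.

\begin{proof}[\bf Proof of Theorem \ref{thm_cover}]
Work on the event of Lemma \ref{lm_fit}, which is contained in $\G$. Call $(B,t)$ regular if $R_B^2\le C_2V_B$ and \eqref{eq_t} holds. By Lemmas \ref{lm_t} and \ref{lm_fit}, the other pairs have posterior mass at most $1/12+e^{-3}<1/6$.

Take a ball with $\rho^2\le\bar tN/32$ and $\|\theta_0-z\|>(1+\eta)\rho$. It suffices to show that its conditional mass is at most $1/2$ for each regular pair, since its total mass is then less than $2/3$.

Suppose first that $tN\ge16\rho^2$. By Anderson's inequality, the conditional mass is at most $\PP(\chi^2_N\le N/16)\le(e/16)^{N/2}<1/2$.

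Suppose next that $tN<16\rho^2$. Then $tN<\bar tN/2$, so \eqref{eq_t} gives $V_B\le32\rho^2/(\alpha^2A)$. Also $t\sqrt N\le4\bar t^{1/2}\rho$ and $\eps_0^2\le V_B$. By \eqref{eq_m},
\[
\|m_{B,t}-\theta_0\|\le C(A^{-1/2}+\bar t^{1/2})\rho\le\eta\rho
\]
for small $\bar t$ and large $A$. Hence $m_{B,t}$ lies outside the ball. The ball is then disjoint from its reflection through $m_{B,t}$, which has the same conditional mass.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_size}]
Write $\eps_*=\eps(B_0)$. There is $\alpha'>\alpha$ with $\E\Lambda_B^{\alpha'}\le e^{-cR_B^2}$. In the well-specified setting any $\alpha'\in(\alpha,1)$ works, because strong convexity of $b$ gives
\[
\log\E\Lambda_B^{\alpha'}\le-\tfrac12\alpha'(1-\alpha')C_L\|\theta(B)-\theta_0\|^2 .
\]
In the misspecified setting any $\alpha'\in(\alpha,C_L/\sigma^2)$ works, by \eqref{eq_sg} and \eqref{eq_lr}.

For small $\bar t$ and $c_0$, H\"older's inequality and Lemma \ref{lm_event} give
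\[
\E\big[1_\G\, w(B)e^{\bar t\Xi_B}\big]\le\E\big[\Lambda_B^\alpha e^{2\bar t\Xi_B}\big]\le4e^{\eps_0^2-c_0R_B^2}.
\]
By Assumption \ref{a_pi}, the integral of this bound against $\pi$ is at most $4e^{\eps_0^2}$.

For $R_B\le\eps_*$, the Cauchy--Schwarz inequality, \eqref{eq_sg}, \eqref{eq_lr} and Lemma \ref{lm_event} give $\E[1_\G/w(B)]\le e^{C\eps_*^2}$. Restrict the integral $\mathcal Z$ to this ball. Then \eqref{eq_mass} and Jensen's inequality yield $\E[1_\G/\mathcal Z]\le e^{C\eps_*^2}$.

Apply Markov's inequality to both bounds. On $\G$, outside an event of probability $Ce^{-\eps_*^2}$, we get $\int e^{\bar t\Xi_B}d\Pi_{n,\alpha}\le e^{C\eps_*^2}$. From here on, constants may depend on $\bar t$ and $A$. It follows that $\Xi_B\le C\eps_*^2$ outside posterior mass $e^{-\eps_*^2}$.

For such $B$ we have $R_B^2+|S(B)|\le C\eps_*^2$. Since $\eps$ is Lipschitz, $V_B\le C\eps_*^2$. By Lemma \ref{lm_t}, outside conditional mass $e^{-Ax^2/8}$, we have $tN\le C\eps_*^2$ and hence $\|m_{B,t}-\theta_0\|\le C\eps_*$. Finally, $\|\vartheta-m_{B,t}\|^2$ is conditionally distributed as $t\chi^2_N$. It is therefore at most $t(2N+3\eps_*^2)$ outside mass $e^{-\eps_*^2}$. Each of the three exceptional masses is at most $e^{-x}$.
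\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_student}]
The function $\eps$ is a minimum of distance functions plus constants, so it is $1$-Lipschitz. It is at least $\eps_0$. It remains to check \eqref{eq_mass}.

Let $\bar B$ be the best rank-$r$ approximation of $B\in\B$, where $r\le\min(d,q)$. Then $\|\bar B\|\le C_0\sqrt{nq}$. By \cite[Lemma 1]{dalalyan}, $\E\|\Gamma\|^2=N\tau^2$, so $\|\Gamma\|\le1$ with probability at least $1/2$. For such $\Gamma$, the inequalities $s_{j+r}(\Gamma+\bar B)\le s_j(\Gamma)$ give
\[
\frac{\det(\tau^2\mathbf I_d+(\Gamma+\bar B)(\Gamma+\bar B)^\top)}{\det(\tau^2\mathbf I_d+\Gamma\Gamma^\top)}
\le\Big(1+\frac{(1+\|\bar B\|)^2}{\tau^2}\Big)^r .
\]
Thus $\PP(\|\Gamma-\bar B\|\le1)\ge e^{-Cr(d+q)\log(nq)}$. Projection onto the convex set $\B$ does not increase the distance to $B$, and \eqref{eq_mass} follows for large $C_1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_net}]
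For $1\le r\le\min(d,q)$, put $u_r^2=r(d+q)$. Let $\mathcal N_r$ be a maximal $u_r$-separated subset of $\B_r=\{B\in\B:\operatorname{rank}B\le r\}$.

The matrices of rank at most $k$ and norm one have a $u$-net of size $(9/u)^{k(d+q+1)}$ for $u\le1$ \cite[Lemma 3.1]{cp}. Differences of points of $\mathcal N_r$ have rank at most $2r$. Hence, for $j\ge1$, a ball of radius $ju_r$ contains at most $(Cj)^{4u_r^2}$ points of $\mathcal N_r$. For every $B'$,
\[
\sum_{B\in\mathcal N_r}e^{-c_0\|B-B'\|^2}\le\sum_{j\ge1}(Cj)^{4u_r^2}e^{-c_0(j-1)^2u_r^2}\le e^{C'u_r^2}.
\]
So $\pi=\sum_re^{-(C'+1)u_r^2}\sum_{B\in\mathcal N_r}\delta_B$ satisfies Assumption \ref{a_pi}, and \eqref{eq_mass} holds with
\[
\eps(B)=\max\Big[\eps_0,\ \min_r\big\{\operatorname{dist}(B,\B_r)+\sqrt{C'+1}\,u_r\big\}\Big].
\]
Theorem \ref{thm_size} gives (ii). Theorem \ref{thm_cover} gives (i) when $\rho\le c\sqrt N$. A larger ball of mass at least $2/3$ meets the ball of Theorem \ref{thm_size}. The choice $r=\min(d,q)$ shows that $\eps\le C\sqrt N$. Hence $\|\theta_0-z\|\le\rho+C\sqrt N\le C\rho$.
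\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_mis}]
The covariance of $W+W'$ is at most $\bar t$ times the identity, so the modified prior is proper. The four proofs above and Lemmas \ref{lm_S}--\ref{lm_fit} cover both settings.
\end{proof}

\subsection{Proofs for Section \ref{sc_neg}}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}(a)]
We may assume $\bar h<1$. Put $\varsigma_0=(K-1)/(K+1)$, so that $1-\varsigma_0^2<\bar h$.

\emph{Step 1: the design.} Choose an odd prime $M$ and a function $\Z_M\to\{-1,1\}$ whose mean $\varsigma$ satisfies $0<\varsigma<\varsigma_0$ and $1-\varsigma^2<\bar h$. Subtract the mean and call the result $\phi$. Its values are $1-\varsigma$ and $-1-\varsigma$. Its Fourier coefficients satisfy $\hat\phi_0=0$ and $\sum_l|\hat\phi_l|^2=1-\varsigma^2$.

For $a\in\Z_M^k$, let $|a|$ be the number of nonzero coordinates. For uniform $a$ this is binomial, and its largest atom tends to zero as $k\to\infty$. So there are $k$ and $j_0$ with
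\[
h_0:=\PP(|a|>j_0)\in[1-\varsigma^2,\bar h].
\]
Index $m=M^k$ rows by $i\in\Z_M^k$. Let $\V\subset\R^m$ consist of the real functions whose Fourier transform is supported on $\{|a|>j_0\}$. The projection onto $\V$ is a convolution, so all its diagonal entries equal $h_0$. The characters with $|a|=k$ separate points. Hence some $f_*\in\V$ has pairwise distinct coordinates.

\emph{Step 2: distorted vectors with uncorrelated coordinates.} Draw $a$ uniformly from $\{|a|\le j_0\}$ and $a'$ uniformly from $\{|a'|>j_0\}$, so that $a'$ agrees with $a$ on the support of $a$. To do so, draw the two support sizes, and then use a common random ordering of the coordinates and common nonzero values. Put $a''=a'-a$. For each $l\ne0$, the vector $a+la''$ has the law of $a'$.

Let $u,u'$ be independent and uniform on $\Z_M$. Define $\varsigma'\in(0,\varsigma]$ by $\varsigma'^2=(1-\varsigma^2)(1-h_0)/h_0$, and set
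\begin{align*}
\Delta(i)&=\cos\big(2\pi(a\cdot i+u)/M\big)\,\phi(a''\cdot i+u'),\\
\Delta'(i)&=\cos\big(2\pi(a\cdot i+u)/M\big)\,\{\phi(a''\cdot i+u')+\varsigma'\}.
\end{align*}
The frequencies of $\Delta$ are $\pm a+la''$ with $l\neq0$, so $\Delta\in\V$. Since $M$ is odd, $\Delta(i)\ne0$ for all $i$. Moreover,
\begin{equation}\label{eq_ratio}
\frac1{1+\varsigma}\le\frac{\Delta'(i)}{\Delta(i)}\le\frac1{1-\varsigma}.
\end{equation}
Fix $i\ne i'$ and put $\psi(a)=\cos(2\pi a\cdot(i-i')/M)$. Averaging first over $u$ and $u'$,
\begin{equation}\label{eq_uncor}
\begin{aligned}
2\,\E\Delta'(i)\Delta'(i')&=\varsigma'^2\,\E\psi(a)+\sum_{l\ne0}|\hat\phi_l|^2\,\E\psi(a+la'')\\
&=\frac{1-\varsigma^2}{h_0}\big\{(1-h_0)\E\psi(a)+h_0\E\psi(a')\big\}=0 .
\end{aligned}
\end{equation}
Indeed, the expression in braces is the average of $\psi$ over $\Z_M^k$.

\emph{Step 3: the link.} List the possible values of $(\Delta,\Delta')$ as $(\Delta_j,\Delta'_j)$, $1\le j\le J$, with probabilities $p_j$. Extend the list periodically to all $j\ge1$. For a small $\lambda>0$ and each row $i$, let $\gamma_i$ be the odd, continuous, piecewise linear function with nodes
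\[
\pm\big(\lambda^j\Delta_j(i),\ \lambda^j\Delta'_j(i)\big),\qquad j\ge1 .
\]
Its slopes are within $O(\lambda)$ of the ratios in \eqref{eq_ratio}. For small $\lambda$, they lie in $[1/(1+\varsigma_0),1/(1-\varsigma_0)]$, an interval whose endpoints have ratio $K$.

Take $\lambda$ so small that the domains of the $\gamma_i$, translated by $f_*(i)$, are disjoint. Let $I=[-C_0,C_0]$ contain these translates. Let $\tilde g$ be continuous, with $\tilde g(f_*(i)+y)=\tilde g(f_*(i))+\gamma_i(y)$ on them and slope one elsewhere. Put $g=\frac12+c_g\tilde g$, where $c_g>0$ is such that $g(I)\subset[1/4,3/4]$.

\emph{Step 4: the alternatives.} Fix an integer $l\ge0$ and put $s=\lambda^{lJ}$. Draw $j\le J$ with probability proportional to $p_j\lambda^{-2j}$. With an independent fair sign, let $f=f_*\pm s\lambda^j\Delta_j$. Then $\|f-f_*\|\ge cs$ and
\[
g(f)-g(f_*)=\pm c_gs\lambda^j\Delta'_j .
\]
Products of an odd number of coordinates of this vector have mean zero by symmetry. Products of two distinct coordinates have mean zero by \eqref{eq_uncor}. Thus $\chi\le Cs^8$ in Lemma \ref{lm_match}. The smallest $l$ with $Cs^8nq/m\le1/100$ has $s\ge c(nq)^{-1/8}$. The lemma gives size at least $c\,nq\,s^2\ge c(nq)^{3/4}$.
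\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}(b)]
Let $m=\ell^2$, $\V=\{f\in\R^m:\sum_if_i=0\}$ and $f_*=0$. All leverages equal $\bar h$. The hypothesis says that $K>(\ell+1)/(\ell-1)$. Fix $K'$ strictly between these two numbers, and put
\[
G_0(y)=y,\qquad G_1(y)=\max(y,K'y),\qquad G_2(y)=\min(y,K'y).
\]
Take $1=s_0>s_1>\cdots$ with $s_{j+1}/s_j\to0$. Let $\tilde g(0)=0$, and let $\tilde g'=G'_{j\bmod 3}$ on $s_{j+1}<|y|<s_j$. Each of $G_0,G_1,G_2$ is then a limit of $\tilde g(s_j\,\cdot)/s_j$ on $[-1,1]$ along a subsequence.

Let $e_1,\dots,e_m$ be the elementary symmetric polynomials. We claim that each takes both signs on the vectors $G_i(f)$ with $i\in\{0,1,2\}$ and $f\in\V\cap[-1,1]^m$.
\begin{itemize}
\item For $f\ne0$, we have $e_1(G_1(f))>0>e_1(G_2(f))$.
\item For $k\ge3$, use $G_0$ and vectors with exactly $k$ nonzero entries, of which one or two are negative.
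\item For $f\neq0$, we have $e_2(f)=-\|f\|^2/2<0$. For the other sign, put $m_\pm=\ell(\ell\pm1)/2$. Let $f$ have $m_+$ entries $1/m_+$ and $m_-$ entries $-1/m_-$. Then
\[
\frac{2e_2(G_1(f))}{K'^2}=\Big(1-\frac1{K'}\Big)^2-\frac1{m_+}-\frac1{m_-K'^2}.
\]
This increases strictly in $K'>1$ and vanishes at $(\ell+1)/(\ell-1)$, so it is positive.
\end{itemize}

Consider the vectors $(e_k(\tilde g(f)))_{k\le m}$ for nonzero $f\in\V\cap[-1,1]^m$. Suppose that their convex hull missed zero. Then some nonzero combination $\sum_kc_ke_k(\tilde g(f))$ would be nonnegative for all such $f$. Let $k$ be the first index with $c_k\ne0$. Replace $f$ by $s_jf$, divide by $s_j^k$ and pass to the three limits. This gives $c_ke_k(G_i(f))\ge0$ for all $i$ and $f$, contrary to the claim.

Hence there is a finitely supported random $f\ne0$ with $\E e_k(\tilde g(f))=0$ for all $k$. After a uniform permutation of the coordinates, every product of distinct coordinates of $\tilde g(f)$ has mean zero. Only finitely many values of $\tilde g$ are involved, and $K'<K$. We may therefore replace $\tilde g$ by a smooth function with the same values at these points and at zero, and with slope ratio at most $K$. Rescale it as in Step 3. Lemma \ref{lm_match} applies with $\chi=0$ and $\|f\|\ge c$.
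\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}(c)]
Choose $k$ rows or $k$ columns, whichever gives $k\max(n,q)$ entries. On these entries let the means be $g(0)\pm c$ with independent fair signs, and let the other means be $g(0)$. Since $d=n$, each such mean matrix comes from some $B\in\B$ of rank at most $k$, with $\|B\|^2\ge c'k(n+q)$. The mixture equals the law of $Y$ at $B=0$. Conclude as in Lemma \ref{lm_match}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_over}]
Write $D(\vartheta)=D_\alpha(P_\vartheta,P_0)$. We first show that for each $\vartheta$ there is a matrix $U$ with $\|U\|^2\le16D(\vartheta)$ such that, for all $B\in\B$,
\begin{equation}\label{eq_tilt}
\E_B\big(L_n(\vartheta)/L_n(0)\big)^\alpha\le\exp\{-(1-\alpha)D(\vartheta)+\ip{\mu(B)-\mu(0)}{U}\}.
\end{equation}
It suffices to treat one entry. In the Gaussian case, equality holds with $U=\alpha\vartheta$.

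In the Bernoulli case, write the values of the tempered likelihood ratio at $Y=1$ and $Y=0$ as $a(1+u)$ and $a(1-u)$. Then $a=e^{-(1-\alpha)D}$. The left side of \eqref{eq_tilt} equals $a\{1+2u(\mu-\frac12)\}$, so we take $U=2u$. Let $\epsilon$ be a fair sign. The likelihood ratio has mean one under $P_0$, so the two-point hypercontractive inequality \cite[Chapter 9]{odonnell} gives
\[
a^{-1}=\|1+u\epsilon\|_{L^{1/\alpha}}\ge\|1+u\epsilon\|_{L^{2-\alpha}}\ge\{1+(1-\alpha)u^2\}^{1/2}.
\]
Hence $D\ge u^2/4$, as required.

Let $E$ be the space of matrices $B$ supported on the first $k$ rows or on the first $k$ columns, whichever has dimension $e_0=k\max(d,q)$. Put
\[
s^2=(1-\alpha)\min\{1/(16g_+^2),\ C_0^2/2\}.
\]
Let $Q$ be the centred isotropic Gaussian law on $E$ with variance $s^2$, conditioned on $\B$.

Before conditioning, the entries of $XB$ have variances $\sigma_{ij}^2\le s^2$ that sum to $s^2e_0$. By \v Sid\'ak's inequality \cite{sidak}, the set $\B$ has probability at least $\prod_{ij}(1-\sigma_{ij}^2/C_0^2)\ge e^{-e_0}$. Therefore
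\begin{equation}\label{eq_far}
Q(\|B\|^2\le s^2e_0/100)\le e^{e_0}(e/100)^{e_0/2}<1/2 .
\end{equation}

The law $Q$ is symmetric, so $\int\mu(B)\,Q(dB)=\mu(0)$. It is also $s^{-2}$-strongly log-concave, so centred $1$-Lipschitz functions are sub-Gaussian under $Q$ with variance factor $s^2$ \cite[Chapter 5]{bgl}. Let $\E_Q$ denote expectation under the mixture law of $Y$. Averaging \eqref{eq_tilt} gives
\[
\E_Q\big(L_n(\vartheta)/L_n(0)\big)^\alpha\le e^{-(1-\alpha)D(\vartheta)+8s^2g_+^2D(\vartheta)}\le e^{-(1-\alpha)D(\vartheta)/2}.
\]
By Jensen's inequality,
\[
\E_Q\log\int e^{(1-\alpha)D(\vartheta)/2}\big(L_n(\vartheta)/L_n(0)\big)^\alpha\,\Pi(d\vartheta)\le0 .
\]
For any $\nu$, we also have
\[
\log\int\big(L_n(\vartheta)/L_n(0)\big)^\alpha\,\Pi(d\vartheta)\ge\alpha\int\log\frac{L_n(\vartheta)}{L_n(0)}\,\nu(d\vartheta)-KL(\nu,\Pi).
\]
The right side is affine in $Y$, and $Y$ has the same mean under the mixture as under $P_0$. So the left side has $\E_Q$-expectation at least $-\mathcal K(\Pi)$.

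Subtracting, the logarithm in the theorem has $\E_Q$-expectation at most $\mathcal K(\Pi)$. It is nonnegative. By \eqref{eq_far}, its expectation is at most $2\mathcal K(\Pi)$ at some $B_0\in E\cap\B$ with $\|B_0\|^2>s^2e_0/100$.
\end{proof}

\subsection{Lemmas}

Lemmas \ref{lm_S}--\ref{lm_fit} hold in both settings of Section \ref{sc_pf1}.

\begin{lemma}\label{lm_S}
There are nonrandom numbers $Q_B,Q_B'$ and matrices $F_B,F'_B$ such that
\[
S(B)=S(B_0)+Q_B+\ip{\xi}{F_B},\qquad T(B)=Q'_B+\ip{\xi}{F'_B},
\]
with $cR_B^2\le Q_B\le CR_B^2$, $0\le Q'_B\le CR_B^2$ and $\|F_B\|+\|F'_B\|\le CR_B$.
\end{lemma}

\begin{proof}
Put $\mu=\mu(B)$, $\mu_0=\mu(B_0)$, $\delta=\mu_0-\mu$ and $\Delta=X(B_0-B)$. By Assumption \ref{a_g}, $\ip{\delta-g_-\Delta}{g_+\Delta-\delta}\ge0$. This yields Kantorovich's inequality
\[
(g_-+g_+)\ip{\delta}{\Delta}\ge\|\delta\|^2+g_-g_+\|\Delta\|^2\ge2\sqrt{g_-g_+}\,\|\delta\|\|\Delta\| .
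\]
Since $H\Delta=\Delta$, it follows that $\|H\delta\|^2\ge\kappa\|\delta\|^2$.

Now substitute $Z_B=\xi+\delta$. In the well-specified setting,
\[
Q_B=\|H\delta\|^2+\ip{h}{v(\mu_0)-v(\mu)-v'(\mu)\circ\delta},\qquad
F_B=2H\delta+h\circ(v'(\mu_0)-v'(\mu)).
\]
Taylor's formula gives $Q_B\ge(\kappa-\omega h_{\max})\|\delta\|^2\ge\beta\|\delta\|^2$.

In the misspecified setting, $Q'_B=\ip{h}{\delta\circ\delta}$ and $F'_B=2h\circ\delta$. Also $F_B=2H\delta-F'_B$ and $Q_B=\|H\delta\|^2-Q'_B\ge(\kappa-h_{\max})\|\delta\|^2\ge\beta\|\delta\|^2$.

The upper bounds hold because $v''$ is bounded on $g(I)$.
\end{proof}

\begin{lemma}\label{lm_event}
Let $\G=\{|S(B_0)|\le\eps_0^2,\ \|H\xi\|^2\le4\sigma^2(N+\eps_0^2)\}$ and
\[
\Xi_B=\eps_0^2+R_B^2+Q_B+Q'_B+|\ip{\xi}{F_B}|+|\ip{\xi}{F'_B}| .
\]
Then $\PP(\G)\ge1-Ce^{-cx}$, and $\E e^{u\Xi_B}\le4e^{u(\eps_0^2+CR_B^2)}$ for $0\le u\le1$. On $\G$,
\[
|S(B)|+|T(B)|\le\Xi_B,\qquad \Lambda_B^\alpha e^{-\bar t\Xi_B}\le w(B)\le\Lambda_B^\alpha e^{\bar t\Xi_B}.
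\]
\end{lemma}

\begin{proof}
All claims but the first follow from Lemma \ref{lm_S}, \eqref{eq_sg} and $t\le\bar t$.

Let $G$ be a standard Gaussian matrix, $J$ a symmetric $n\times n$ matrix and $u\ge0$. By \eqref{eq_sg},
\begin{equation}\label{eq_gauss}
\E e^{u\|J\xi\|^2}=\E e^{\sqrt{2u}\ip{JG}{\xi}}\le\E e^{u\sigma^2\|JG\|^2}.
\end{equation}
For $J=H$ and $u=1/(4\sigma^2)$, the right side is $2^{N/2}$. So the second condition in $\G$ fails with probability at most $e^{-\eps_0^2}$.

In the well-specified setting,
\[
S(B_0)=\|H\xi\|^2-\E\|H\xi\|^2-\ip{\xi}{h\circ v'(\mu(B_0))}.
\]
The quadratic form has Frobenius norm $\sqrt N$ and operator norm one. The linear form has norm at most $C\sqrt N$. The Hanson--Wright inequality \cite[Section 6.2]{vershynin} and \eqref{eq_sg} give $\PP(|S(B_0)|>x\sqrt N)\le Ce^{-cx}$.

In the misspecified setting, $S(B_0)=\ip{\xi}{J\xi}$, where $J$ is $H$ with its diagonal set to zero. This matrix has operator norm at most one, and $\|J\|^2\le d$. Let $\xi'$ be an independent copy of $\xi$. Decoupling over the independent rows \cite[Section 6.1]{vershynin}, followed by \eqref{eq_sg} and \eqref{eq_gauss}, gives
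\[
\E e^{uS(B_0)}\le\E e^{4u\ip{\xi}{J\xi'}}\le\E e^{8u^2\sigma^2\|J\xi'\|^2}\le e^{Cu^2N}\qquad(|u|\le c).
\]
Taking $u=\pm c/\sqrt N$ gives the same tail bound.
\end{proof}

\begin{lemma}\label{lm_t}
Given $Y$ and $B$, with posterior probability at least $1-e^{-Ax^2/8}$,
\begin{equation}\label{eq_t}
\tfrac12\min(\alpha^2AV_B,\ \bar tN)\le tN\le2AV_B .
\end{equation}
On $\G$, for all $B$ and $t$,
\begin{equation}\label{eq_m}
\|m_{B,t}-\theta_0\|\le C(R_B+\eps_0+t\sqrt N).
\end{equation}
\end{lemma}

\begin{proof}
Given $Y$ and $B$, the variable $sN$ has law $\mathcal N(\alpha^2AS(B)/2,AN)$ truncated to $[0,\bar tN/2]$. Its mode is $\frac12\min(\alpha^2AS(B)_+,\bar tN)$. Moving a further distance $y$ away from the mode multiplies the density by at most $e^{-y^2/(2AN)}$. So $sN$ is within $y$ of the mode except with this probability. Take $y=A\eps_0^2/2\le A\eps(B)^2/2$. Then \eqref{eq_t} follows from $tN=\min(A\eps(B)^2,\bar tN/2)+sN$ and $s\ge0$.

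The bound \eqref{eq_m} follows from \eqref{eq_mean}, from $\|h\|\le\sqrt N$ and from $\|HZ_B\|\le\|H\xi\|+CR_B$.
\end{proof}

The next lemma shows that a posterior draw is unlikely to be simple, well fitting and far from the truth all at once. The idea is to bound the normalizing constant by the mass near the draw itself, instead of the mass near the truth.

\begin{lemma}\label{lm_fit}
There is a constant $C_2$ such that, if $\bar t$ and $c_0$ are small enough, then with probability at least $1-Ce^{-cx}$ the event $\G$ holds and $\Pi_{n,\alpha}(R_B^2>C_2V_B)\le1/12$.
\end{lemma}

\begin{proof}
For a constant $M\ge1$, consider the random set
\[
\mathcal E=\{B:\ R_B\ge M\eps(B),\ \ip{\xi}{F_B}\le-Q_B/2\}.
\]
On $\G$, a matrix outside $\mathcal E$ has either $R_B<M\eps(B)$ or $S(B)\ge Q_B/2-\eps_0^2$. In both cases $R_B^2\le C_2V_B$, with $C_2$ depending on $M$. It remains to bound the posterior mass of $\mathcal E$.

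Let $\pi_B$ be the normalized restriction of $\pi$ to the ball in \eqref{eq_mass}. By Jensen's inequality, $\mathcal Z^{-1}\le e^{\eps(B)^2}\int w^{-1}d\pi_B$ for every $B$. Hence
\begin{equation}\label{eq_swap}
\Pi_{n,\alpha}(\mathcal E)\le\iint 1_{\mathcal E}(B)\,e^{\eps(B)^2}\,\frac{w(B)}{w(B')}\,\pi_B(dB')\,\pi(dB).
\end{equation}
Fix $B$ with $R:=R_B\ge M\eps(B)$, and $B'$ with $\|B'-B\|\le\eps(B)$. Then $R_{B'}\le2R$ and $\eps_0\le R$. By Lemma \ref{lm_S} and \eqref{eq_sg}, $\PP(B\in\mathcal E)\le e^{-4c_1R^2}$ for a constant $c_1>0$. Convexity of $b$ gives
\[
\log(\Lambda_B/\Lambda_{B'})\le\ip{\xi+\mu(B_0)-\mu(B')}{\theta(B)-\theta(B')},
\]
so $\E(\Lambda_B/\Lambda_{B'})^{4\alpha}\le e^{CR^2/M}$.

By Lemma \ref{lm_event}, on $\G$ we have $w(B)/w(B')\le(\Lambda_B/\Lambda_{B'})^\alpha e^{\bar t\Xi_B}e^{\bar t\Xi_{B'}}$. H\"older's inequality with four equal exponents now yields
\[
\E\Big[1_\G1_{\mathcal E}(B)\,e^{\eps(B)^2}\frac{w(B)}{w(B')}\Big]
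\le2\exp\{-c_1R^2+C(M^{-1}+\bar t)R^2\}.
\]
Choose $M$ large and $\bar t$ small, so that the exponent is at most $-c_1R^2/2$ and $c_1M^2\ge4$. If $c_0\le c_1/4$, the right side is at most $2e^{-\eps_0^2-c_0R^2}$.

By \eqref{eq_swap} and Assumption \ref{a_pi}, $\E[1_\G\Pi_{n,\alpha}(\mathcal E)]\le2e^{-\eps_0^2}\le2e^{-x}$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lm_match}
Let the responses be Bernoulli, and let the column space of $X$ be the direct sum of $n/m$ copies of $\V\subset\R^m$. Let $f_*\in\V\cap I^m$, and let $XB_*$ equal $f_*$ in every block of every column. Let $f$ be a random element of $\V\cap I^m$ with finite support and $\|f-f_*\|\ge u$. Put
\[
\chi=\sum_{\emptyset\ne\mathcal I\subset\{1,\dots,m\}}
\frac{\big(\E\prod_{i\in\mathcal I}\{g(f(i))-g(f_*(i))\}\big)^2}{\prod_{i\in\mathcal I}v(g(f_*(i)))} .
\]
If $\chi\,nq/m\le1/100$, every set honest over $\B$ has size at least $u^2nq/m$ at $B_*$, and $\operatorname{rank}B_*\le1$.
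\end{lemma}

\begin{proof}
All columns of $B_*$ are equal, which gives the rank bound. Put $\mu_i=g(f_*(i))$. In one block, the likelihood ratio of $f$ to $f_*$ is
\[
\prod_i\Big\{1+\frac{(g(f(i))-\mu_i)(y_i-\mu_i)}{v(\mu_i)}\Big\}.
\]
Expanding the product into orthogonal terms shows that $\chi$ is the chi-square divergence of the mixture over $f$ from the law at $f_*$.

Draw $f$ independently in each of the $nq/m$ blocks. The resulting mixture has chi-square divergence at most $e^{1/100}-1$ from $\PP_{B_*}$, and so total variation distance less than $0.1$. Under the mixture, an honest set contains one of the alternatives with probability at least $0.9$. Under $\PP_{B_*}$, it therefore contains both $B_*$ and an alternative with probability at least $0.7$. Every alternative is at squared distance at least $u^2nq/m$ from $B_*$.
\end{proof}

\section{Closing Discussion}\label{sc_close}

For binary responses, and for noise of unknown distribution, honest rank-adaptive inference is limited by the leverages of the design and the nonlinearity of the link. The worst-case boundary is $h_{\max}=4K/(1+K)^2$. Below it, a fractional posterior gives honest balls of the adaptive size once its prior is corrected.

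Several questions remain. Theorem \ref{thm_lower}(a) and (b) use specially built links. For the logit and probit links we do not settle the range $\kappa\le h_{\max}<1$. Assumption \ref{a_b} excludes Poisson, gamma and negative binomial responses. Their variance functions are convex, so $\omega=0$, which suggests that they need no leverage condition when correctly specified; we have not proved this. Finally, the constants $\bar t$ and $A$ are not numerically calibrated. Although \eqref{eq_post} is an explicit reweighting of the base fractional posterior, we give no guarantee on the cost of sampling from it.

\begin{thebibliography}{99}
\bibitem{deep} Adaptive deep credible sets (2026). arXiv:2612.34116.
\bibitem{ar} Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48.
\bibitem{anderson} Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.} 22.
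\bibitem{bgl} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem{baraud} Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32.
\bibitem{bpy} Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Ann. Statist.} 47.
\bibitem{bunea} Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39.
\bibitem{cp} Cand\`es, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57.
\bibitem{ckln} Carpentier, A., Klopp, O., L\"offler, M. and Nickl, R. (2018). Adaptive confidence sets for matrix completion. \emph{Bernoulli} 24.
\bibitem{dalalyan} Dalalyan, A. (2020). Exponential weights in multivariate regression and a low-rankness favoring prior. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
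\bibitem{heide} de Heide, R., Kirichenko, A., Gr\"unwald, P. and Mehta, N. (2020). Safe-Bayesian generalized linear regression. \emph{AISTATS}.
\bibitem{glv} Ghosal, S., Lember, J. and van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. \emph{Electron. J. Stat.} 2.
\bibitem{giraud} Giraud, C. (2011). Low rank multivariate regression. \emph{Electron. J. Stat.} 5.
\bibitem{izenman} Izenman, A. (1975). Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.} 5.
\bibitem{kss} Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\bibitem{lns} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\bibitem{lhuillier} L'Huillier, A., Travis, L., Castillo, I. and Ray, K. (2023). Semiparametric inference using fractional posteriors. \emph{J. Mach. Learn. Res.} 24.
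\bibitem{li} Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17.
\bibitem{lin} Lin, X. (1997). Variance component testing in generalised linear models with random effects. \emph{Biometrika} 84.
\bibitem{luo} Luo, C. et al. (2018). Leveraging mixed and incomplete outcomes via reduced-rank modeling. \emph{J. Multivariate Anal.} 167.
\bibitem{mai} Mai, T. T. (2024). On properties of fractional posterior in generalized reduced-rank regression. arXiv preprint.
\bibitem{odonnell} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem{robins} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.
\bibitem{rs} Rousseau, J. and Szab\'o, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. \emph{Ann. Statist.} 48.
\bibitem{sidak} \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62.
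\bibitem{svv} Szab\'o, B., van der Vaart, A. and van Zanten, H. (2015). Honest Bayesian confidence sets for the $L^2$-norm. \emph{J. Statist. Plann. Inference} 166.
\bibitem{veh} van Erven, T. and Harremo\"es, P. (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60.
\bibitem{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}

\end{document}
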